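\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\EE}{\mathbb{E}}
\numberwithin{equation}{section}

\title{Model-Based Reparameterization Policy Gradients:\\ A Short Proof of the Variance and Bias Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reparameterization (RP) policy gradients are computed by differentiating a rollout of a learned model. The main theorem of Zhang, Liu, Wang and Zhao (2023) bounds their variance and bias in terms of the unroll length and the Lipschitz constants of the model and the policy. We give a short proof based on one formula, which writes the gradient as a sum of products of Jacobians. Bounding the factors gives the variance, and exchanging them one at a time gives the bias. The theorem cannot be proved exactly as printed, and we determine what has to change. Our variance bound has the optimal exponential rate and implies the printed one for every choice of constants for which the latter is true. The printed bias bound fails even for an exact model and critic. We prove it with the missing terms restored, and show that these terms vanish for the estimator on real samples once it is rescaled and started from a suitable distribution.
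\end{abstract}

\section{Introduction}
Policy gradient methods in Reinforcement Learning (RL) are only as good as their gradient estimates. When a differentiable model of the dynamics has been learned, a natural estimate is obtained by unrolling the model for $h$ steps, closing the rollout with a critic, and backpropagating. The variance of this ReParameterization (RP) estimate is known to blow up as $h$ grows \citep{parmas,metz}.

\citet{source}, hereafter ZLWZ, quantify the effect. Their main theorem consists of two propositions, \emph{Gradient Variance} and \emph{Gradient Bias}, which feed into a convergence rate. Both bounds are polynomials of degree $O(h)$ in the Lipschitz constants. For the variance, ZLWZ compare a random rollout with a worst-case rollout through coupled recursions for the state and action derivatives. For the bias, they solve a second pair of recursions and prove two lemmas on visitation measures.

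None of these comparison recursions is needed. The chain rule writes the estimator as a sum of matrix products, equation \eqref{eq:product} below, and we use it twice: (1) every factor is bounded, so the estimator is bounded, and hence so is its variance; (2) two products differ by a telescoping sum, which bounds the error caused by the model and the critic. The first argument takes three lines and the second a paragraph. No result of ZLWZ is used.

We do not prove the printed statements verbatim, because they are false in general. The derivation in ZLWZ departs from them in two places. It uses a Jacobian inequality that holds when a state-action pair is measured by $\max\{\|s\|_2,\|a\|_2\}$, but not in the stated Euclidean norm. In its last step, it also drops bias terms that do not vanish with the model error. With the maximum norm and with these terms kept, we prove both bounds in full, with smaller exponents. For the literal statements, we prove the variance bound on its exact range of validity, and we refute and repair the bias bound.

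\section{Background}
\paragraph{Reinforcement Learning.}
States, actions and policy parameters range over open convex sets $\mathcal S$, $\mathcal A$ and $\Theta$ in Euclidean spaces. A true rollout $x_i=(s_i,a_i)$ follows
\[
a_i=\pi_\theta(s_i,\varsigma_i),\qquad s_{i+1}=f(x_i,\xi_i),
\]
with fresh independent noises at each step. Let $P$ be the transition kernel of $(s_i)$, let $\zeta$ be the initial distribution, and let $\gamma\in(0,1)$. For a reward $r$, put
\[
Q(x)=\EE\Bigl[\sum_{i\ge0}\gamma^ir(x_i)\Bigm|x_0=x\Bigr],\qquad V(s)=\EE_\varsigma\bigl[Q(s,\pi_\theta(s,\varsigma))\bigr].
\]
The objective and the visitation measure are
\[
J(\theta)=(1-\gamma)\,\EE_{s\sim\zeta}[V(s)],\qquad \nu=(1-\gamma)\sum_{i\ge0}\gamma^i\zeta P^i.
\]
We leave $Q$ unnormalized, as ZLWZ do in their bias proof. The counterexamples do not depend on this choice.

\paragraph{Norms.}
States, actions and parameters carry the Euclidean norm. On pairs $(s,a)$ we fix either the \emph{Euclidean norm} or the \emph{maximum norm} $\max\{\|s\|_2,\|a\|_2\}$; the proofs are the same for both. Matrices carry the induced operator norm, and gradients are row vectors. We write $\tilde L=\max\{1,L\}$, and $\EE_\mu$ for an expectation with $s_0\sim\mu$.

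\section{Analytic RP Gradient as a Sum of Products}
\begin{assumption}[Differentiability]\label{as:diff}
For each value of the noise, $r$ and $f$ are $C^1$ in $x$, and $\pi_\theta(s,\varsigma)$ is $C^1$ in $(s,\theta)$. The model $\hat f$ and the critic $\hat Q$ of Section~\ref{sec:mb} are also $C^1$ in $x$.
\end{assumption}
This assumption is in force throughout. Fix $h\ge1$ and set $H=\sum_{i=0}^h\gamma^i$. Let $g$ be the $\theta$-gradient of $\sum_{i<h}\gamma^ir(x_i)+\gamma^hQ(x_h)$, with $s_0$, the noises and the function $Q$ held fixed. Along the rollout, define
\[
A_i=\nabla_xf(x_i,\xi_i),\qquad
\Pi_i=\begin{pmatrix}I\\ \nabla_s\pi_\theta(s_i,\varsigma_i)\end{pmatrix},\qquad
B_i=\begin{pmatrix}0\\ \nabla_\theta\pi_\theta(s_i,\varsigma_i)\end{pmatrix},
\]
together with $c_i=\nabla r(x_i)$ for $i<h$ and $c_h=\nabla Q(x_h)$. The chain rule gives $dx_0/d\theta=B_0$ and $dx_i/d\theta=\Pi_iA_{i-1}\,dx_{i-1}/d\theta+B_i$. Therefore
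\begin{equation}\label{eq:product}
g=\sum_{0\le j\le i\le h}\gamma^i\,c_i\,(\Pi_iA_{i-1})\cdots(\Pi_{j+1}A_j)\,B_j,
\end{equation}
where the $(i,j)$ term contains $i-j$ parenthesized pairs.

\section{Model-Based RP Gradient Estimation}\label{sec:mb}
\paragraph{The Two Estimators.}
Replace $f$ by a model $\hat f$ and $Q$ by a critic $\hat Q$, and mark the resulting quantities with hats. The gradient $\hat g$ of one model rollout is then \eqref{eq:product} with a hat on every factor. The estimator is the average of $N$ independent copies of $\hat g$, started from
\[
\mu=\beta\nu+(1-\beta)\zeta,\qquad\beta\in[0,1].
\]
For derivatives on predictions (DP), the noises are sampled. For derivatives on real samples (DR), one takes a true rollout, keeps its policy noises, and chooses the model noises so that $\hat x_i=x_i$. The bias and variance of the estimator are
\[
b=\bigl\|\EE_\mu[\hat g]-\nabla J\bigr\|,\qquad v=\frac1N\,\EE_\mu\bigl\|\hat g-\EE_\mu[\hat g]\bigr\|^2.
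\]

\paragraph{Policy Update.}
The next iterate $\theta_{t+1}\in\Theta$ is $\theta_t$ plus $\eta$ times the estimator. We write $b_t$ and $v_t$ for the bias and variance at iteration $t$, conditionally on the past.

\paragraph{Model and Critic Errors.}
Run a true rollout and a model rollout from the same $s_0$. For DR they are coupled by construction. For DP, fix any coupling given $s_0$. Define
\[
\epsilon_f=\max_{i<h}\EE_\nu\|\hat A_i-A_i\|,\qquad \epsilon_Q=\EE_\nu\|\hat c_h-c_h\|.
\]
Within a factor of two, these are $\epsilon_f$ and $\gamma^{2h}\epsilon_v/(1-\gamma)^2$ in the notation of ZLWZ.\footnote{ZLWZ do not specify a coupling. If independent rollouts are meant, our errors are at most three times theirs: use $\|X-Y\|\le\|X-Y'\|+\|Y'-X'\|+\|X'-Y\|$, with copies $X'$ and $Y'$ independent of each other and of $(X,Y)$.} The remaining factors of \eqref{eq:product} differ only because the two rollouts do. Let $\epsilon_x$ be the largest of
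\[
\EE_\nu\|\hat\Pi_i-\Pi_i\|,\quad \EE_\nu\|\hat B_i-B_i\|\quad(i\le h),\qquad \EE_\nu\|\hat c_i-c_i\|\quad(i<h).
\]
For DR, $\epsilon_x=0$.

\section{Main Results}
All proofs are in \S\ref{app:proofs}. We first record how the bias and the variance enter the convergence rate.

\begin{proposition}[Convergence to a Stationary Point]\label{prop:conv}
If $r$ is bounded, $\nabla J$ is $L$-Lipschitz and $L\eta\le1$, then
\[
\frac1T\sum_{t=0}^{T-1}\EE\|\nabla J(\theta_t)\|^2\le\frac{2}{\eta T}\,\EE\bigl[J(\theta_T)-J(\theta_0)\bigr]+\frac1T\sum_{t=0}^{T-1}\EE\bigl[b_t^2+L\eta v_t\bigr].
\]
\end{proposition}

ZLWZ obtain $L$ from \citet[Lemma 3.2]{zkzb}, by which $\nabla J$ is Lipschitz when the reward is bounded and the score function is bounded and Lipschitz. Their choice $\eta=T^{-1/2}$ with $T\ge4L^2$ gives $L\eta\le1/2$. With $c=(\eta-L\eta^2)^{-1}$, multiplying our right-hand side by $2c\eta\in[2,4]$ gives at most
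\[
\frac{4c}{T}\,\EE\bigl[J(\theta_T)-J(\theta_0)\bigr]+\frac4T\sum_{t=0}^{T-1}\EE\bigl[b_t^2+v_t\bigr].
\]
This is their bound, with the first iterate indexed by $0$ and two nonnegative terms removed.

\begin{assumption}[Lipschitz Continuity]\label{as:lip}
The $x$-derivatives of $r,f,\hat f,\hat Q$ have norms at most $L_r,L_f,L_{\hat f},L_{\hat Q}$, respectively. Moreover, $\|\nabla_s\pi_\theta\|\le L_\pi$ and $\|\nabla_\theta\pi_\theta\|\le L_\theta$.
\end{assumption}

These are the constants of ZLWZ, who introduce $L_{\hat Q}$ and $L_\theta$ inside their proof. The notation $O(\cdot)$ hides a factor depending only on $L_r$, $L_{\hat Q}$, $L_\theta$ and the constant $L_Q$ defined below. We have $\|\Pi_i\|,\|\hat\Pi_i\|\le p$, where
\[
p=\sqrt{1+L_\pi^2}\quad\text{(Euclidean norm)},\qquad p=\tilde L_\pi\quad\text{(maximum norm)}.
\]

\begin{proposition}[Gradient Variance]\label{prop:var}
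Let $\lambda=\max\{1,\gamma pL_{\hat f}\}$. Under Assumption~\ref{as:lip}, every DP or DR rollout satisfies
\[
\|\hat g\|\le G:=L_\theta\max\{L_r,L_{\hat Q}\}\,(h+1)H\lambda^h,
\]
and therefore $v\le G^2/N=O(h^2H^2\lambda^{2h}/N)$.
\end{proposition}

\begin{remark}
Put $M=\tilde L_{\hat f}\tilde L_\pi$. Since $H=(1-\gamma^h)/(1-\gamma)+\gamma^h$, the variance bound of ZLWZ is equivalent to
\begin{equation}\label{eq:V}
v=O\bigl(h^4H^2M^{4h}/N\bigr).
\end{equation}
Proposition~\ref{prop:var} implies \eqref{eq:V} whenever $\lambda\le M^2$. In the maximum norm $\lambda\le M$, so \eqref{eq:V} always holds, even with $h^2M^{2h}$ in place of $h^4M^{4h}$. In the Euclidean norm $\lambda\le\sqrt2M$, so it holds in particular when $M\ge\sqrt2$. Whenever $\lambda>M^2$, it is false (Section~\ref{sec:exvar}). Hence every valid case of \eqref{eq:V} is covered.
\end{remark}

The bias also involves the true value function.

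\begin{assumption}[Regular Value Function]\label{as:val}
We have $|r|\le r_{\rm m}$, and $Q$ is $C^1$ with $\|\nabla Q\|\le L_Q$.
\end{assumption}

ZLWZ assume a bounded reward where they define the bias, and their bias proof obtains $L_Q$ from the condition $\gamma L_f(1+L_\pi)<1$. That condition implies our requirement on $Q$. Indeed, the $i$-th term of the series for $Q$ has a continuous gradient of norm at most $L_r(\gamma pL_f)^i$, and $p\le1+L_\pi$.

\begin{proposition}[Gradient Bias]\label{prop:bias}
Let $\rho=p\max\{1,L_f,L_{\hat f}\}$. Under Assumptions~\ref{as:lip} and~\ref{as:val}, both DP and DR satisfy
\begin{equation}\label{eq:E}
\mathcal E:=\EE_\nu\|\hat g-g\|=O\Bigl(h^2H\rho^h(\epsilon_f+\epsilon_x)+h\gamma^h(p\tilde L_{\hat f})^h\epsilon_Q\Bigr),
\end{equation}
and the following hold.
\begin{enumerate}
\item[(a)] $b\le G+L_QL_\theta$.
\item[(b)] Let $b^\circ=\|\EE_\mu[g]-\nabla J\|$ be the bias with the exact model and critic, and let $K=\|d\mu/d\nu\|_\infty$. Then
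\[
|b-b^\circ|\le K\mathcal E,\qquad K\le\beta+\frac{1-\beta}{1-\gamma}.
\]
\item[(c)] If rollouts start from $\mu^\star=(1-\gamma^{h+1})\sum_{k\ge0}\gamma^{k(h+1)}\zeta P^{k(h+1)}$, then
\[
\bigl\|\EE_{\mu^\star}[\hat g/H]-\nabla J\bigr\|\le\mathcal E.
\]
\end{enumerate}
\end{proposition}

\begin{remark}
Let $\kappa=\sup_\pi\|d\zeta/d\nu\|_{L^2(\nu)}$ and $\kappa'=\beta+(1-\beta)\kappa$. Both are at least $1$. The bias bound of ZLWZ is equivalent to
\begin{equation}\label{eq:B}
b=O\Bigl(\kappa\kappa'h^2H(\tilde L_{\hat f}\tilde L_f\tilde L_\pi^2)^h\epsilon_f+\kappa'h\gamma^hM^h\epsilon_Q\Bigr).
\end{equation}
It is false in both norms (Section~\ref{sec:exbias}). In the maximum norm, Proposition~\ref{prop:bias} recovers it in three senses.

First, the estimates of ZLWZ contain terms free of $\epsilon_f$, for instance through the factor $\epsilon_f+2L_fL_\pi$, which disappear only in their final display. Keeping them amounts to \eqref{eq:B} with $1+\epsilon_f$ in place of $\epsilon_f$. This follows from (a) alone, which gives $b=O(hHM^h)$.

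Second, $\rho\le\tilde L_{\hat f}\tilde L_f\tilde L_\pi$ and $p\tilde L_{\hat f}=M$. So (b) has the form of \eqref{eq:B} with the two necessary terms $b^\circ$ and $\epsilon_x$ added. Its mismatch coefficient is $K$, which may exceed $\kappa\kappa'$. It can be replaced by $\kappa'$ if the errors are measured in root mean square (see \S\ref{app:bias}).

Third, for DR we have $\epsilon_x=0$. So (c) gives \eqref{eq:B} itself for the modified estimator, with no added term and without $\kappa$ or $\kappa'$. To sample from $\mu^\star$, run the policy for $k(h+1)$ steps with $k$ geometric.
\end{remark}

Finally, we insert Proposition~\ref{prop:var} and $|J|\le r_{\rm m}$ into Proposition~\ref{prop:conv}.

\begin{corollary}[Convergence Rate]
Suppose that Assumption~\ref{as:lip} holds at every iteration, $|r|\le r_{\rm m}$, and $\nabla J$ is $L$-Lipschitz. For $T\ge L^2$ and $\eta=T^{-1/2}$,
\[
\min_{0\le t<T}\EE\|\nabla J(\theta_t)\|^2\le\frac{4r_{\rm m}+LG^2/N}{\sqrt T}+\frac1T\sum_{t=0}^{T-1}\EE[b_t^2].
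\]
\end{corollary}
As $\sum_tb_t^2\le(\sum_tb_t)^2$, this implies the rate of ZLWZ. It holds already for $N=1$, whereas their proof takes $N$ of order $\sqrt T$.

\section{Related Work}
\paragraph{Gradients of Unrolled Systems.}
The ingredients of our proof are classical. Expansions like \eqref{eq:product} are the standard explanation of exploding gradients \citep{pascanu,metz}. \citet{ma} bound the norm of the policy gradient through deterministic world models by products of Jacobian norms, with the gradient stopped at the input of the policy. ZLWZ also bound $\|d\hat x_i/d\theta\|$, as a preliminary to comparing two rollouts. Our observation is that such a bound already finishes the variance proof. The closest earlier bias bound is due to \citet{clavera}. It is linear in the derivative errors of the model and the critic, assumes Lipschitz gradients, and is proved by recursion. For the likelihood ratio estimator, \citet{han} relate variance growth to closed-loop instability.

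\paragraph{Policy Gradient Methods.}
Lemma~\ref{lem:mean} differentiates the performance difference identity of \citet{kl}. Its second formula is the known policy gradient theorem for reparameterized policies \citep{silver,heess}. That a wrong weighting of states biases a policy gradient is also well known \citep{nota}. The measure $\mu^\star$ is a discounted form of cutting an episode into consecutive windows, as done by \citet{xu}. Proposition~\ref{prop:conv} is the biased gradient argument of \citet{as}. We include its proof for completeness; at this step ZLWZ refer to \citet{zjw}.

\section{Examples}
\subsection{Sharpness of the Variance Bound}\label{sec:exvar}
Use the Euclidean norm, and prescribe any $L_{\hat f}\ge0$ and $L_\pi>0$. Take $\mathcal S=\mathcal A=\mathbb R$, $\Theta=(1,2)$, $\xi$ standard normal, $\varsigma$ uniform on $[-1,1]$, and
\[
r=\hat Q=\frac{s+L_\pi a}{p},\qquad f=\hat f=L_{\hat f}\,r+\xi,\qquad\pi_\theta=L_\pi s+\theta\varsigma.
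\]
The Lipschitz constants are exactly those prescribed, $L_r=L_{\hat Q}=L_\theta=1$, and DP and DR coincide. Since $r(x_i)=ps_i+(L_\pi/p)\theta\varsigma_i$, the derivatives $y_i=dr(x_i)/d\theta$ satisfy
\[
y_i=pL_{\hat f}\,y_{i-1}+(L_\pi/p)\varsigma_i,\qquad y_{-1}=0.
\]
Thus $\hat g=\sum_{i\le h}\gamma^iy_i$ is a fixed linear combination of the independent variables $\varsigma_j$. The coefficient of $\varsigma_0$ is $(L_\pi/p)\sum_{i\le h}(\gamma pL_{\hat f})^i\ge(L_\pi/p)\lambda^h$, so
\[
v\ge\frac{L_\pi^2}{3p^2}\cdot\frac{\lambda^{2h}}{N}.
\]
The rate $\lambda^{2h}$ is therefore optimal. If $\lambda>M^2$, which forces $L_\pi>0$, then \eqref{eq:V} fails as $h\to\infty$. In particular, for $L_{\hat f}=L_\pi=1$ and $\gamma>1/\sqrt2$, the variance grows at least like $(2\gamma^2)^h$. Spectral normalization of the model and the policy limits the rate of growth, but it does not by itself exclude exponential growth.

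\subsection{Bias with an Exact Model and Critic}\label{sec:exbias}
Take $\mathcal S=(-2,2)$, $\mathcal A=(-4,4)$ and $\Theta=(-1,1)$. Let both noises be centered, with a continuous density supported in $[-1/2,1/2]$. Let $\zeta$ be the law of $1+\xi$, and set
\[
r=a,\qquad f=\hat f=\xi,\qquad\pi_\theta=\theta(s-1+\gamma)+\varsigma,\qquad\hat Q=Q.
\]
Here $Q(s,a)$ is $a$ plus a constant. Hence $\epsilon_f=\epsilon_Q=0$ under every coupling, and \eqref{eq:B} asserts that $b=0$.

The measure $\nu$ has mean $1-\gamma$, so $J\equiv0$. On the other hand, $\hat g=\sum_{i\le h}\gamma^i(\hat s_i-1+\gamma)$, where $\hat s_0\sim\mu$ has mean $1-\beta\gamma$ and the later states have mean zero. For both DP and DR,
\[
b=\bigl|1-\beta\gamma-(1-\gamma)H\bigr|=\gamma\,|\gamma^h-\beta|,
\]
which is positive unless $\beta=\gamma^h$. Rescaling the estimator does not help, because $\nabla J=0$. Using the normalized critic $(1-\gamma)Q$ only moves the exceptional value to $\beta=(2-\gamma)\gamma^h$. So the term $b^\circ$ is necessary.

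Now use DP with $\hat f=\xi+1$. We still have $\epsilon_f=\epsilon_Q=0$, but $\EE[\hat g-g]=H-1>0$ for every starting distribution. So $\epsilon_x$ is necessary as well.

\section{Conclusion \& Future Work}
The variance and bias of model-based RP gradients can both be read off the product formula \eqref{eq:product}. The variance is governed by the discounted closed-loop gain $\gamma pL_{\hat f}$. The bias has a part due to approximation and a part due to the starting distribution, and the second part can be removed. We have not treated the optimal unroll length that ZLWZ derive from their printed bounds. It should be reconsidered with $b^\circ$ and $\epsilon_x$ included.

\appendix
\section{Proofs}\label{app:proofs}
\subsection{Proof of Proposition~\ref{prop:conv}}
\begin{proof}
Condition on the past, and let $m$ be the mean of the estimator at iteration $t$. Smoothness and the identity $2\langle\nabla J(\theta_t),m\rangle=\|\nabla J(\theta_t)\|^2+\|m\|^2-b_t^2$ give
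\[
\EE[J(\theta_{t+1})]-J(\theta_t)\ge\eta\langle\nabla J(\theta_t),m\rangle-\frac{L\eta^2}{2}\bigl(\|m\|^2+v_t\bigr)\ge\frac\eta2\bigl(\|\nabla J(\theta_t)\|^2-b_t^2-L\eta v_t\bigr),
\]
where the last step uses $L\eta\le1$. Take expectations and sum over $t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:var}}
\begin{proof}
Whatever the noises are, the $(i,j)$ term of $\hat g$ in \eqref{eq:product} has norm at most
\[
L_\theta\max\{L_r,L_{\hat Q}\}\,\gamma^j(\gamma pL_{\hat f})^{i-j}\le L_\theta\max\{L_r,L_{\hat Q}\}\,\gamma^j\lambda^h.
\]
Summing over $i$ and $j$ gives $\|\hat g\|\le G$. Hence $v\le\EE_\mu\|\hat g\|^2/N\le G^2/N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}\label{app:bias}
\begin{proof}
\textbf{Step 1: Exchange one factor at a time.}
Let $C=\max\{1,L_r,L_Q,L_\theta\}$. Each product in \eqref{eq:product} has $n\le2h+2$ factors, and
\[
\hat X_1\cdots\hat X_n-X_1\cdots X_n=\sum_{k=1}^nX_1\cdots X_{k-1}(\hat X_k-X_k)\hat X_{k+1}\cdots\hat X_n.
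\]
Expand $\hat g-g$ in this way. The difference $\hat c_h-c_h$ occurs in $h+1$ summands. Each has weight $\gamma^h$, and its other factors all carry hats, so their norms multiply to at most $C(p\tilde L_{\hat f})^h$. In every other summand, the difference has expected norm at most $\epsilon_f+\epsilon_x$, and the norms of the other factors multiply to at most $C^2\rho^h$. Since $\sum_{0\le j\le i\le h}\gamma^i\le(h+1)H$,
\[
\mathcal E\le2C^2(h+1)^2H\rho^h(\epsilon_f+\epsilon_x)+C(h+1)\gamma^h(p\tilde L_{\hat f})^h\epsilon_Q,
\]
which is \eqref{eq:E}.

\medskip\noindent\textbf{Step 2: Average over the starting state.}
We use the function $\phi$ and the two formulas of Lemma~\ref{lem:mean} below.

(a) We have $\|\hat g\|\le G$ and $\|\nabla J\|=\|\nu\phi\|\le L_QL_\theta$.

(b) By the triangle inequality, $|b-b^\circ|\le\EE_\mu\|\hat g-g\|\le K\mathcal E$. The bound on $K$ follows from $\nu\ge(1-\gamma)\zeta$.

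(c) Every integer $n\ge0$ can be written uniquely as $k(h+1)+i$ with $0\le i\le h$. Hence
\[
\sum_{i=0}^h\gamma^i\mu^\star P^i=(1-\gamma^{h+1})\sum_{n\ge0}\gamma^n\zeta P^n=H\nu.
\]
Applied to $\phi$, this gives $\EE_{\mu^\star}[g]=H\nabla J$. Its $i=0$ term gives $\mu^\star\le H\nu$. The bias in (c) is therefore at most $\EE_{\mu^\star}\|\hat g-g\|/H\le\mathcal E$.
\end{proof}

If the three errors are defined as root mean squares, Minkowski's inequality turns Step~1 into the same bound for $(\EE_\nu\|\hat g-g\|^2)^{1/2}$. The Cauchy--Schwarz inequality then gives (b) with this quantity in place of $\mathcal E$, and with $\|d\mu/d\nu\|_{L^2(\nu)}\le\kappa'$ in place of $K$.

\begin{lemma}\label{lem:mean}
Let $\phi(s)=\EE_\varsigma[\nabla_aQ(s,\pi_\theta(s,\varsigma))\nabla_\theta\pi_\theta(s,\varsigma)]$, and write $\mu\phi=\int\phi\,d\mu$. Under Assumptions~\ref{as:lip} and~\ref{as:val}, for every starting distribution $\mu$,
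\[
\EE_\mu[g]=\sum_{i=0}^h\gamma^i\mu P^i\phi,\qquad\nabla J=\nu\phi.
\]
\end{lemma}
\begin{proof}
Keep $Q$ and $V$ fixed at the parameter $\theta$. Let $x_i'=(s_i',a_i')$ be the rollout of $\pi_{\theta'}$ with the same starting state and noises as $x_i$. The Bellman equation gives $\EE[r(x_i')]=\EE[Q(x_i')-\gamma V(s_{i+1}')]$. Summing over $i<h$, and using that $\varsigma_i$ is independent of $s_i'$, we get
\begin{equation}\label{eq:pd}
\EE\Bigl[\sum_{i<h}\gamma^ir(x_i')+\gamma^hQ(x_h')-V(s_0)\Bigr]=\sum_{i=0}^h\gamma^i\,\EE\bigl[Q(x_i')-V(s_i')\bigr]=\sum_{i=0}^h\gamma^i\,\EE[\Delta_i],
\end{equation}
where $\Delta_i=Q(s_i',\pi_{\theta'}(s_i',\varsigma_i))-Q(s_i',\pi_\theta(s_i',\varsigma_i))$.

We have $|\Delta_i|\le L_QL_\theta\|\theta'-\theta\|$. Since $s_i'\to s_i$ as $\theta'\to\theta$, the mean value theorem gives
\[
\Delta_i=\nabla_aQ(x_i)\nabla_\theta\pi_\theta(s_i,\varsigma_i)(\theta'-\theta)+o(\|\theta'-\theta\|).
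\]
By dominated convergence, the right-hand side of \eqref{eq:pd} has gradient $\sum_{i\le h}\gamma^i\mu P^i\phi$ at $\theta'=\theta$. The left-hand side has gradient $\EE_\mu[g]$, because \eqref{eq:product} is bounded uniformly in $\theta'$, the starting state and the noises. This proves the first formula.

For the second, take $\mu=\zeta$ and let $h\to\infty$ in \eqref{eq:pd}. As $r$ and $Q$ are bounded, the left-hand side becomes $(J(\theta')-J(\theta))/(1-\gamma)$. The same domination applies to the infinite sum, so $\nabla J=(1-\gamma)\sum_{i\ge0}\gamma^i\zeta P^i\phi=\nu\phi$.
\end{proof}

\end{document}
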